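\documentclass[11pt]{article}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\renewcommand{\H}{\mathcal{H}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\R}{\mathsf{R}}
\newcommand{\cdim}{c\text{-}\dim_\U}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}[theorem]{Fact}

\title{On the Uncomputability of Robustly Learning\\ Two Hypotheses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gourdeau, Lechner and Urner proved that a class can be computably PAC (CPAC) learnable and robustly PAC learnable, for decidable perturbation sets, and still have no computable robust learner. We give a short proof of this theorem with a class of two hypotheses, the fewest possible. One example and one diagonal program yield both forms of the result, for improper agnostic learners and for proper realizable ones. We also show by a direct count that finiteness of the computable robust shattering dimension is necessary for robust CPAC learning, while our example shows that it is not sufficient. Apart from the effective simulation of programs, the only tool is Hoeffding's inequality.
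\end{abstract}

\section{Introduction}

A PAC learner may be asked to be an algorithm, and it may be asked to withstand perturbations of its test points. \citet{GLU24} combined these two demands in the framework of robust CPAC learning. Their main theorem says that a class can meet each demand separately without meeting both at once, even if membership in the perturbation sets is decidable. They prove this for arbitrary learners in the agnostic setting (their Theorem~15), and then for proper learners in the realizable setting (their Theorem~16).\footnote{Numbers of results in \citet{GLU24} refer to the arXiv version.}

Their proofs use two different infinite classes. For each of them, proper robust learnability is obtained by working out the VC dimension of an associated margin class and applying a theorem of \citet{APU20}. The agnostic impossibility is then a reduction from first-order provability. The realizable one is a reduction from a new problem, $\mathsf{TwoHalt}$, which is shown to be unsolvable through a double recursion theorem.

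In this work, we prove both statements without these steps. Our class has two members, so its statistical learnability is immediate. We let the point $0$ be perturbable to the whole region where the two hypotheses disagree, and give it a uniformly random label. A predictor that is not constant on this region errs on both labels. In effect, the noise forces even an improper learner to choose one of the two hypotheses, and its prediction at $0$ reveals the choice. The other perturbation sets allow any program, by printing a bit, to determine which choice is correct. We finish with a program that simulates the learner and prints the opposite bit.

We then turn to the computable robust shattering dimension. \citet[Theorem~26]{GLU24} derive the necessity of its finiteness from a robust No-Free-Lunch theorem and a computable version of that theorem. We replace both by a union bound.

\subsection{Related Work}

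\paragraph{Computable Learning.}
CPAC learning is due to \citet{AABLU20}. \citet{Ste22} used their computable No-Free-Lunch theorem to turn a learner into an algorithm that finds unrealizable labellings, and \citet{DKRS23} proved that such an algorithm also suffices for learning. Later work treats multiclass learning \citep{GLU25} and recursively enumerable classes \citep{KK25}. Our diagonal step is the classical argument, going back to Kleene, that the programs which output $0$ on their own index cannot be computably separated from those which output $1$ \citep[see][]{Soa16}.

\paragraph{Robust Learning.}
We work in the model of \citet{MHS19}, who also introduced the robust shattering dimension. The closest work is \citet{GLU24}, which contains the only earlier proofs we know of the theorems below. We keep two of its ideas: hiding a computation in whether the perturbation sets of oppositely labelled examples intersect, and reading off a learner's decision by a majority vote over all samples. What we add is the two-element class and the randomly labelled point. These make the example symmetric in the labels, so that there is one case to check, and let it serve in both settings. The count in Section~\ref{sec:dimension} adapts a familiar observation from non-robust learning, namely that a learner's outputs on short samples approximate every realizable labelling \citep{BI91,DMY16}.

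\section{Problem Set-up}

\paragraph{Notation.}
The domain is $\N=\{0,1,2,\dots\}$, and $[n]=\{1,\dots,n\}$. A \emph{predictor} is a function $f:\N\to\{0,1\}$, and a \emph{class} $\H$ is a nonempty set of predictors. An \emph{example} is an element of $\N\times\{0,1\}$, and a \emph{sample} is a finite sequence of examples.

\paragraph{Computability.}
Let $T_0,T_1,\dots$ be a standard effective list of all Turing machines. Whether $T_e$, on a given input, halts with a given output within $t$ steps can be decided by simulation.

\paragraph{Adversarial robustness.}
A \emph{perturbation type} $\U$ gives each $x\in\N$ a set $\U(x)\subseteq\N$ containing $x$. It is \emph{decidably representable} (DR) if the relation $z\in\U(x)$ is decidable, and \emph{recursively enumerably representable} (RER) if that relation is recursively enumerable. We say that $f$ \emph{errs} on $(x,y)$ if $f(z)\neq y$ for some $z\in\U(x)$. The \emph{robust loss} $\ell^\U(f,x,y)$ is the indicator of this event, and the \emph{robust risk} $\R_\U(f;D)$ is its probability when $(x,y)\sim D$.

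\paragraph{Learnability.}
A \emph{learner} maps samples to predictors. It is \emph{proper} if all its outputs lie in $\H$.

\begin{definition}[Robust PAC learning, \citealp{MHS19}]
A learner $\A$ \emph{$\U$-robustly PAC learns $\H$ in the agnostic setting} if for all $\epsilon,\delta\in(0,1)$ there is an integer $m(\epsilon,\delta)$ such that, for every $m\geq m(\epsilon,\delta)$ and every distribution $D$ on examples,
\[
\Pr_{S\sim D^m}\Big[\R_\U(\A(S);D)\leq\inf_{h\in\H}\R_\U(h;D)+\epsilon\Big]\geq 1-\delta .
\]
In the \emph{realizable setting}, this is required only when the infimum is $0$.
\end{definition}

Ordinary PAC learning is the case $\U(x)=\{x\}$. The setting is agnostic unless stated otherwise.

\paragraph{Computable learnability.}
We write \emph{CPAC} for PAC when the learner is an algorithm that, given a sample, halts with a program for a total predictor. In the realizable setting, we let it run forever on samples on which every $h\in\H$ errs. The function $m(\cdot,\cdot)$ need not be computable. \citet{GLU24} also ask that the class and the outputs be represented by decidable or recursively enumerable sets of programs. The classes and learners we construct use at most two fixed programs, so they meet this requirement.

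\paragraph{Useful facts.}
We use the following inequality of \citet{Hoe63}.

\begin{fact}\label{fact:hoeffding}
Let $\bar X$ be the average of $m$ independent $\{0,1\}$-valued variables of mean $p$, and let $\gamma>0$. Each of the events $\bar X\geq p+\gamma$ and $\bar X\leq p-\gamma$ has probability at most $\exp(-2m\gamma^2)$.
\end{fact}

\section{Warm-up: Learning Two Hypotheses}

\begin{fact}\label{fact:two}
A class of two computable predictors is properly CPAC learnable, and it is properly $\U$-robustly PAC learnable for every $\U$.
\end{fact}

\begin{proof}
Return the hypothesis that errs on fewer entries of the sample, and the first one in case of a tie. By Fact~\ref{fact:hoeffding}, with probability at least $1-4\exp(-m\epsilon^2/2)$ both empirical robust risks are within $\epsilon/2$ of the true ones. The output is then within $\epsilon$ of optimal. When $\U(x)=\{x\}$, this rule is computable.
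\end{proof}

\section{Separating Robust CPAC from CPAC and Robust PAC Learning}

We now prove the main theorem. Parts (a) and (b) are Theorems~15 and~16 of \citet{GLU24}, here obtained for a single pair $(\H,\U)$.

\begin{theorem}\label{thm:main}
There are a class $\H$ of two computable predictors and a DR perturbation type $\U$ such that $\H$ is properly CPAC learnable and properly $\U$-robustly PAC learnable, and yet
\begin{enumerate}
\item[(a)] $\H$ is not $\U$-robustly CPAC learnable in the agnostic setting, even improperly;
\item[(b)] $\H$ is not properly $\U$-robustly CPAC learnable in the realizable setting.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $E$ be the set of even numbers. Every odd number is uniquely of the form $u_e^b:=4e+2b+1$ with $e\in\N$ and $b\in\{0,1\}$. Define $\H=\{h_0,h_1\}$ and $\U$ by setting, for $c\in\{0,1\}$,
\begin{align*}
h_c(x)&=c, & \U(x)&=E \qquad\text{for } x\in E,\\
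h_c(u_e^b)&=b, & \U(u_e^b)&=\{u_e^b\}\cup\{2t : T_e(e)\text{ halts with output $b$ within $t$ steps}\}.
\end{align*}
Bounded simulation shows that $\U$ is DR, and Fact~\ref{fact:two} gives the two positive claims.

\medskip\noindent\emph{(a)}
Suppose that $\A$ is a computable agnostic $\U$-robust learner for $\H$, and fix the integer $m=m(1/5,1/3)$. For each $e$, consider the uniform distribution on
\[
Q_e=\{(u_e^0,0),\ (u_e^1,1),\ (0,0),\ (0,1)\}.
\]
We claim that
\begin{equation}\label{eq:vote}
\text{if $T_e(e)$ outputs a bit $b$, then $\A(S)(0)=b$ for at least $2/3$ of all $S\in Q_e^m$.}
\end{equation}
Indeed, if $T_e(e)$ outputs $b$, then $\U(u_e^b)$ meets $E$, while $\U(u_e^{1-b})$ is a singleton. So $h_b$ errs only on $(0,1-b)$ and has robust risk $1/4$. Now let $f$ be any predictor with $f(0)\neq b$. It errs on $(0,b)$. It also errs on $(0,1-b)$ or on $(u_e^b,b)$, since these two examples have opposite labels and share a perturbation. Its robust risk is therefore at least $1/2>1/4+1/5$, and the learning guarantee gives~\eqref{eq:vote}.

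Consider the following program, in which $m$ is a constant:
\begin{quote}
On input $e$, compute $\A(S)(0)$ for every $S\in Q_e^m$. Output $0$ if more than half of these values are $1$, and output $1$ otherwise.
\end{quote}
It halts with a bit on every input. Let $d$ be its index and let $b=T_d(d)$. By~\eqref{eq:vote}, at least $2/3$ of the values it computes on input $d$ equal $b$. Hence it outputs $1-b$, a contradiction.

\medskip\noindent\emph{(b)}
Let $\A$ instead be a computable proper learner for the realizable setting, again with $m=m(1/5,1/3)$, and delete $(0,0)$ and $(0,1)$ from $Q_e$. If $T_e(e)$ outputs a bit $b$, then $h_b$ now has robust risk $0$ and $h_{1-b}$ has robust risk $1/2$. Otherwise both have robust risk $0$. Thus the distribution is realizable for every $e$, and $\A$ halts on all of $Q_e^m$. Since $\A$ is proper and $h_b(0)=b$, statement~\eqref{eq:vote} holds again, and the same program gives a contradiction.
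\end{proof}

Two hypotheses are needed, since a one-element class is learned by a constant algorithm. Applied to $\{h_0\}$, this observation also recovers Theorem~17 of \citet{GLU24}.

\begin{corollary}
For the DR type $\U$ above, the class $\{h_0\}$ is properly CPAC learnable, is properly $\U$-robustly CPAC learnable, and has a computable minimizer of the empirical robust risk. However, $\ell^\U(h_0,\cdot,\cdot)$ is not computable.
\end{corollary}

\begin{proof}
Always returning $h_0$ gives the positive claims. We have $\ell^\U(h_0,u_e^1,1)=1$ exactly when $T_e(e)$ outputs $1$. A machine computing $e\mapsto 1-\ell^\U(h_0,u_e^1,1)$ would thus output $1$ on its own index if and only if it did not.
\end{proof}

\section{A Necessary Condition for Robust CPAC Learning, by Counting}
\label{sec:dimension}

In this section, we extract from a robust learner an algorithm that finds labellings which the class cannot robustly realize.

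\begin{definition}[Computable robust shattering dimension, \citealp{GLU24}]
A tuple $Z=((z_i^0,z_i^1))_{i\in[n]}$ \emph{admits a robustly shatterable set} if $\U(z_i^0)$ meets $\U(z_j^1)$ exactly when $i=j$. A predictor \emph{robustly realizes} $y\in\{0,1\}^n$ on $Z$ if it errs on none of the examples $(z_i^{y_i},y_i)$. A \emph{computable $k$-witness} for $\H$ is an algorithm that, given a tuple of $k+1$ pairs admitting a robustly shatterable set, returns a vector that no $h\in\H$ robustly realizes on it. The least $k$ for which one exists is $\cdim(\H)$, which is $\infty$ if there is no such $k$.
\end{definition}

\begin{theorem}\label{thm:necessary}
If $\U$ is RER and $\H$ is $\U$-robustly CPAC learnable, properly or not, then $\cdim(\H)<\infty$.
\end{theorem}

\begin{proof}
Let $\A$ be the learner and $m=m(1/4,1/2)$. Fix $n\geq1$ with $(2n)^m\exp(-n/8)<1$. We describe an $(n-1)$-witness.

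Given $Z$, enumerate the perturbation sets until a point $x_i\in\U(z_i^0)\cap\U(z_i^1)$ has appeared for each $i\in[n]$. There are at most $(2n)^m$ samples $S$ of length $m$ over the examples $(z_i^b,b)$. For each of them, compute
\[
v_S=\big(\A(S)(x_1),\dots,\A(S)(x_n)\big).
\]
Return the first $y\in\{0,1\}^n$ that differs from every $v_S$ in more than $n/4$ coordinates. Such a $y$ exists by a union bound: by Fact~\ref{fact:hoeffding}, a uniformly random vector differs from a given $v_S$ in at most $n/4$ coordinates with probability at most $\exp(-n/8)$.

Suppose that some $h\in\H$ robustly realizes $y$ on $Z$. Let $D$ be the distribution of $(z_i^{y_i},y_i)$ for uniform $i\in[n]$. Then $\R_\U(h;D)=0$, so one of the samples $S$ above has $\R_\U(\A(S);D)\leq1/4$. But $\A(S)$ errs on $(z_i^{y_i},y_i)$ whenever $\A(S)(x_i)\neq y_i$, which happens for more than $n/4$ indices $i$. This is a contradiction.
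\end{proof}

\begin{corollary}
Finiteness of $\cdim(\H)$ does not imply $\U$-robust CPAC learnability, even if $\U$ is DR.
\end{corollary}

\begin{proof}
Take $\H$ and $\U$ from Theorem~\ref{thm:main}. Given two pairs, find $x_1,x_2$ as above and return an element of $\{0,1\}^2$ other than $(h_0(x_1),h_0(x_2))$ and $(h_1(x_1),h_1(x_2))$. This is a computable $1$-witness.
\end{proof}

\begin{remark}
A witness has to halt only on tuples that admit a robustly shatterable set. This is also the sense in which \citet{GLU24} prove Theorem~\ref{thm:necessary}: their witness begins with the same search for the points $x_i$.
\end{remark}

\section{Conclusion}

We have shown that the gap between robust CPAC learning and its two components already appears in the choice between two fixed hypotheses, where it follows from a four-example distribution and a direct diagonalization. The necessary condition on the computable robust shattering dimension holds because a learner has too few outputs on short samples to approximate every labelling. Like the theorems it reproves, our separation does not address improper learners in the realizable setting.

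\end{document}
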